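# Horizon-Free Asymptotics of Generalization Performance in Continual Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact risk formulas for continual ridge regression have been derived by fixing the number of tasks and sending the dimension to infinity. This order of limits leaves their accuracy on long task sequences open. We prove that a deterministic recursion approximates the prediction risk with an error bound that does not depend on the number of tasks. The covariance matrices may be singular and non-commuting, the regression coefficients may drift, and four moments suffice. With $n$ samples per task the error is $O(n^{-1/2})$, which is optimal. For well-conditioned tasks with eight moments, the *relative* error has the same order at every horizon, even when the risk tends to zero. This requires the regularization parameter to grow at a rate below twice the lower spectral bound of the covariances, and the factor two cannot be increased.

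## 1 Introduction

A continual learner fits one dataset after another without returning to earlier ones. Continual ridge regression limits forgetting by penalizing the distance from the previous estimate. Zhao, Su and Yang (2025, Theorem 3) found the almost sure limit of its prediction risk when the dimension $p$ is proportional to the sample sizes. They assume a fixed number $T$ of tasks, a shared coefficient vector, sixteen moments, and commuting, well-conditioned covariance matrices whose joint spectral distributions converge.

Many questions about continual learning concern large $T$, where two difficulties arise. First, every task adds an approximation error, and without a lower bound on the covariance spectra these errors need not be damped. Second, a well-tuned estimator has vanishing risk, so even a small additive error can exceed the risk itself. We address both difficulties.

- We bound the distance between the risk and a deterministic equivalent with a constant independent of $T$, $p$ and the sample sizes (Theorem 2). No commutativity, lower spectral bound or limiting spectrum is needed. In the proportional regime, any moment of order above four gives almost sure convergence along an arbitrary sequence $T=T_p$ (Corollary 3).
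- For well-conditioned covariances and arbitrary bounded task coefficients, we prove a relative error $O(p^{-1/2})$ at every horizon, under a one-sided growth condition on the regularization parameters (Theorem 4).
- We show that the error rate and the constant in the growth condition are sharp (Proposition 5).

### 1.1 Related Works

Li, Wu and Braverman (2023) analyzed continual ridge regression for two tasks with fixed designs. Lin et al. (2023) computed expected risks of the unregularized method for isotropic Gaussian features. The closest results to ours are those of Zhao et al. (2025) and two later papers. Karpel et al. (2026) allowed task-specific coefficients for isotropic features with $4+\epsilon$ moments. Karpel and Soudry (2026) treated diagonal covariances and diagonal penalty matrices, as well as early stopping. All three take the high-dimensional limit at fixed $T$. For stochastic gradient descent, Collins-Woodfin et al. (2024) derived deterministic risk curves over a number of steps proportional to the dimension.

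Quantitative equivalents for a single sample covariance matrix are available under weak moment conditions (Louart, 2026; Stark and Dörnemann, 2026) and in dimension-free form (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024; Cheng, 2026). Dereziński et al. (2020) gave multiplicative approximations of expected random projections. The form of our one-task equivalent and the leave-one-out method are standard (Couillet and Liao, 2022). For fixed $T$, iterating known equivalents already removes commutativity. Our contribution is that the errors do not accumulate with $T$.

The proof bounds the error made on each task by the decrease in squared distance that the same task produces. Summing such decreases is classical for proximal algorithms (Rockafellar, 1976). We also use the small-ball method of Koltchinskii and Mendelson (2015) and a moment argument of Khas'minskii (1959). The threshold in Theorem 4 is the one that governs the $1/T$ rate in stochastic approximation (Chung, 1954).

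### 1.2 Organizations and Notations

Section 2 describes the model, Section 3 gives the results and examples, and Section 4 concludes. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $M\succeq0$, let $\|v\|_M^2=v^\top Mv$. For a random variable $Y$, let $\|Y\|_{L^k}=(\mathbb E|Y|^k)^{1/k}$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the parameters $K$ and $q$ introduced below.

## 2 Continual Ridge Regression

Task $t\in\{1,\dots,T\}$ provides $X_t\in\mathbb R^{n_t\times p}$ and $y_t=X_t\beta_t+\xi_t$. The noise vectors are independent of each other and of $X=(X_1,\dots,X_T)$, with mean zero and covariances $\sigma_t^2I$. The coefficients $\beta_t$ and the parameters $\lambda_t>0$ are deterministic. Starting from $\hat\beta_0=0$, the estimator is
$$\hat\beta_t=\arg\min_b\Big\{\frac1{n_t}\|X_tb-y_t\|^2+\lambda_t\|b-\hat\beta_{t-1}\|^2\Big\}.$$
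On a test task with coefficient $\beta_0$ and covariance $\Sigma_0$, its prediction risk is
$$R_T=\mathbb E\big[\|\hat\beta_T-\beta_0\|_{\Sigma_0}^2\mid X\big].$$

Zhao et al. (2025) study three weighted averages over the tasks $t$. The *average risk* averages the risk of $\hat\beta_T$ on task $t$. *Backward transfer* averages the difference between the risks of $\hat\beta_T$ and $\hat\beta_t$ on task $t$. *Forward transfer* averages the difference between the risks of $\hat\beta_t$ and of ridge regression fitted to task $t$ alone.

With the convention $\beta_{T+1}=\beta_0$, define
$$A_t=\lambda_t\big(n_t^{-1}X_t^\top X_t+\lambda_tI\big)^{-1},\qquad s_t=\frac{\sigma_t^2}{n_t\lambda_t},\qquad d_0=-\beta_1,\qquad d_t=\beta_t-\beta_{t+1}.$$

**Lemma 1.** *Let $v_1=d_0$, $\Omega_0=0$, and*
$$v_{t+1}=A_tv_t+d_t,\qquad \Omega_t=A_t\Omega_{t-1}A_t+s_t(A_t-A_t^2).\tag{1}$$
*Then $R_T=B_T+V_T$, with bias $B_T=\|v_{T+1}\|_{\Sigma_0}^2$ and variance $V_T=\operatorname{Tr}(\Sigma_0\Omega_T)$.*

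## 3 Asymptotics of Prediction Risk

We first construct the deterministic equivalent. Let $\Sigma_t\succeq0$ be the feature covariance of task $t$, and let $\theta_t\in(0,1]$ be the unique solution of
$$\theta+n_t^{-1}\operatorname{Tr}\big[\theta\Sigma_t(\theta\Sigma_t+\lambda_tI)^{-1}\big]=1.$$
Define
$$\bar A_t=\lambda_t(\theta_t\Sigma_t+\lambda_tI)^{-1},\qquad P_t=I-\bar A_t,\qquad D_t=\bar A_tP_t,$$
$$\mu_t=\frac1{n_t-\operatorname{Tr}P_t^2},\qquad \chi_t=1-\mu_t\operatorname{Tr}D_t,\qquad \Phi_t(M)=\bar A_tM\bar A_t+\mu_t\operatorname{Tr}(D_tM)D_t.$$
The map $\Phi_t$ preserves the semidefinite order and is self-adjoint for the trace inner product. Since $\operatorname{Tr}P_t=n_t(1-\theta_t)$,
$$\chi_t=n_t\theta_t\mu_t\in[\theta_t,1],\qquad \Phi_t(I)+\chi_tD_t=\bar A_t.\tag{2}$$

Starting from $\bar v_1=d_0$ and $\Gamma_0=0$, set
$$\bar v_{t+1}=\bar A_t\bar v_t+d_t,\qquad \Gamma_t=\Phi_t(\Gamma_{t-1})+\big(\mu_t\|\bar v_t\|_{D_t}^2+s_t\chi_t\big)D_t,\tag{3}$$
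$$\tilde R_T=\|\bar v_{T+1}\|_{\Sigma_0}^2+\operatorname{Tr}(\Sigma_0\Gamma_T).$$
Let $\tilde B_T$ be this quantity with all noise levels set to zero, and $\tilde V_T$ the same quantity with all coefficients set to zero. Then $\tilde R_T=\tilde B_T+\tilde V_T$.

### 3.1 The Main Theorem

Fix $q\ge2$ and $K\ge1$.

**Assumption 1.** *We have $X_t=Z_t\Sigma_t^{1/2}$, where the $Z_t$ are independent and each has i.i.d. rows. Every row $z$ satisfies $\mathbb Ezz^\top=I$ and*
$$\|z^\top Bz-\operatorname{Tr}B\|_{L^q}\le K\|B\|_F\quad\text{for all }B\in\mathbb R^{p\times p}.$$

**Assumption 2.** *For $1\le t\le T$, $\operatorname{Tr}\Sigma_t\le Kn_t\lambda_t$.*

Assumption 1 holds for independent standardized entries with bounded moments of order $2q$ (Bai and Silverstein, 2010, Lemma B.26). It also permits dependent coordinates. Neither assumption relates the covariances of different tasks.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and put*
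$$\varepsilon^2=\max_{t\le T}\frac{\min\{1,\|\Sigma_t\|/\lambda_t\}}{n_t},\qquad r=\sum_{t=0}^T\|d_t\|,\qquad s=\max_{t\le T}s_t.$$
*There is a constant $C=C(K,q)$ such that, for all $T,p,n_1,\dots,n_T$ and all $\Sigma_0\succeq0$,*
$$\|B_T-\tilde B_T\|_{L^q}\le C\varepsilon\,r^2\|\Sigma_0\|,\qquad \|V_T-\tilde V_T\|_{L^q}\le C\varepsilon\,s\operatorname{Tr}\Sigma_0.$$

The proof is in Appendix B.2. If the training and test tasks share a coefficient $\beta$, then $r=\|\beta\|$ for every $T$.

**Corollary 3.** *Suppose Assumption 1 holds, $n_t\ge p/K$, $\lambda_t\ge1/K$, and $r,\sigma_t,\|\Sigma_t\|,\|\Sigma_0\|\le K$. Then $\|R_T-\tilde R_T\|_{L^q}\le Cp^{-1/2}$ for every $T$. The same bound holds for the average risk, backward transfer and forward transfer, with each risk replaced by its equivalent. If $q>2$, these errors tend to zero almost surely as $p\to\infty$, along any sequence $T=T_p$.*

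The ratio $\theta_t/\lambda_t$ is the finite-sample version of $\tilde m_t$ in Zhao et al. (2025). Under their assumptions, expanding (3) in a common eigenbasis and passing to the limit gives their formulas. Thus Theorem 2 and the Borel–Cantelli lemma recover their main theorem.

The next assumption lets us control the error relative to the risk. It places no bound on the total drift $r$.

**Assumption 3.** *There are constants $\ell>0$ and $0\le a<2\ell$ with the following properties. For $0\le t\le T$, $\ell I\preceq\Sigma_t\preceq KI$ and $\|\beta_t\|\le K$. For $1\le t\le T$, both $p/n_t$ and $\sigma_t$ lie in $[1/K,K]$, and $\lambda_t\ge1/K$. Finally,*
$$\lambda_t\le\max\{\lambda_{t-1}+a,\ K\},\qquad 2\le t\le T.\tag{4}$$

**Theorem 4.** *Suppose Assumption 1 holds with $q\ge4$ and Assumption 3 holds. There is a constant $C=C(K,q,\ell,a)$ such that, for all $T$ and $p$,*
$$\|R_T/\tilde R_T-1\|_{L^{q/2}}\le Cp^{-1/2}.$$

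The proof is in Appendix B.3. Both theorems are sharp in the following sense.

**Proposition 5.** *Let the $Z_t$ have standard Gaussian entries, let $\Sigma_0=I$, and let all tasks share a coefficient $\beta$.*

*(a) Take $\Sigma_t=I$, $\sigma_t=0$, $\|\beta\|=1$, $n_t=n\le p/2$, $\lambda_t=\lambda\ge\max\{4,p/n\}$ and $T=\lceil\lambda\rceil$. Then $\operatorname{Var}R_T\ge c\varepsilon^2$ for a universal $c>0$.*

*(b) Fix $a>2$. Take $\Sigma_t=\operatorname{diag}(1,48a,\dots,48a)$, $\sigma_t=1$, $n_t=2p$, $\lambda_t=at$ and $T=\lceil p^{a/(a-2)}\rceil$. For at least one of $\beta=0$ and $\beta=e_2$, the ratio $R_T/\tilde R_T$ does not converge to one in probability as $p\to\infty$.*

By (a), no deterministic formula improves the order $\varepsilon$. The example in (b) has $\ell=1$ and meets every hypothesis of Theorem 4 except $a<2\ell$.

### 3.2 Examples

#### 3.2.1 Identity Covariance Matrices

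In the setting of Theorem 4, take $\Sigma_t=\Sigma_0=I$, a shared coefficient, $n_t=n$, $\sigma_t=\sigma$, and $\lambda_t=at$ with $0<a<2$. Taking traces in (3) gives
$$\tilde R_t=\Big(1-\frac2{at}+O(t^{-2})\Big)\tilde R_{t-1}+\frac{\sigma^2p}{na^2t^2}+O(t^{-3}).$$
The product of the contraction factors over $t<j\le T$ is $(t/T)^{2/a}(1+O(1/t))$. Summing over $t$ and applying Theorem 4,
$$R_T=\frac{\sigma^2p}{a(2-a)\,nT}\,(1+o_P(1))$$
as $p,T\to\infty$ at arbitrary relative speeds. For $a=1$ this is $\sigma^2p/(nT)$, the leading-order risk of least squares on the pooled data.

#### 3.2.2 Regularization Chosen from the Horizon

A constant sequence $\lambda_t=\lambda\ge1/K$ satisfies (4), however large $\lambda$ is. Theorem 4 therefore covers the choice $\lambda\asymp T/\log T$ of Karpel et al. (2026), with no restriction on $T$ in terms of $p$.

#### 3.2.3 Beyond Proportional Sample Sizes

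If $n_t=1$, the estimator is implicit stochastic gradient descent. For $\|\Sigma_t\|\le K$ and $\lambda_t\ge p$, Theorem 2 applies with $\varepsilon=O(p^{-1/2})$ after any number of steps.

If instead $\operatorname{Tr}\Sigma_t\le K$, as for summable power-law spectra, it applies with $\varepsilon\le\max_tn_t^{-1/2}$ for all $\lambda_t\ge1/n_t$, in any dimension.

## 4 Conclusions

The deterministic description of continual ridge regression stays accurate over arbitrarily long task sequences. The additive bound needs no spectral gap, and the relative bound holds up to a sharp growth rate of the regularization parameters.

The bounds concern each horizon $T$, rather than the maximum over all horizons along one realization. We have not treated the boundary case $a=2\ell$, the ridgeless limit, data-dependent parameters, or non-scalar penalties that vary between tasks.

## Appendix A. Technical Results for Main Proofs

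### A.1 Deterministic Equivalents

We begin with one task and drop its index. Put $S=\Sigma/\lambda$, $x_i=(S/n)^{1/2}z_i$ and $W=\sum_ix_ix_i^\top$. Then $A=(I+W)^{-1}$ and $\bar A=(I+\theta S)^{-1}$. Let $\Delta=A-\bar A$ and
$$\varrho=\min\{1,\|S\|\},\qquad \kappa=\|S\|+\frac{\operatorname{Tr}S}n,\qquad \delta^2=\frac\varrho n\Big(\varrho+\frac{\operatorname{Tr}S}n\Big).$$
Under Assumption 2, $\|D\|\le\varrho$ and $\varrho n^{-1/2}\le\delta\le n^{-1/2}\min\{C\varrho^{1/2},\kappa\}$.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold. For deterministic vectors $u,v$ and a deterministic symmetric matrix $M$, let $Q=v^\top\Delta M\Delta v$. Then:*

1. $\mathbb EA\preceq I-cP\preceq I-cD$.
2. $\|u^\top(A-\mathbb EA)v\|_{L^q}\le Cn^{-1/2}\|u\|_D\|v\|_D$.
3. $|u^\top(\mathbb E\Delta)v|\le C\delta\|u\|_D\|v\|_D$.
4. $\big|\mathbb EQ-\mu\operatorname{Tr}(DM)\|v\|_D^2\big|\le C\delta\|M\|\|v\|_D^2$.
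5. $\|Q-\mathbb EQ\|_{L^q}\le C(\varrho/n)^{1/2}\|M\|\|v\|\|v\|_D$.
6. *If $q\ge4$, then* $\|Q-\mathbb EQ\|_{L^{q/2}}\le Cn^{-1/2}\kappa^2\|M\|\|v\|^2$.

The seminorm that measures the errors in parts 2–5 also measures the contraction in part 1. This is what allows us to sum over tasks.

For the second result, let $d_0,\dots,d_T$ be any deterministic vectors, let $r=\sum_t\|d_t\|$, and define $v_t$ by (1). Given deterministic $0\preceq M\preceq mI$ and $w_t\in[0,m]$, put
$$F=\|v_{T+1}\|_M^2+\sum_{t=1}^Tw_tv_t^\top(A_t-A_t^2)v_t.$$
Set $M_{T+1}=M$, $f_{T+1}(v)=\|v\|_M^2$, and
$$\begin{aligned}M_t&=\Phi_t(M_{t+1})+w_t\chi_tD_t,\\ f_t(v)&=f_{t+1}(\bar A_tv+d_t)+\big[\mu_t\operatorname{Tr}(D_tM_{t+1})+w_t\chi_t\big]\|v\|_{D_t}^2.\end{aligned}\tag{5}$$
Each $f_t$ is a nonnegative quadratic polynomial with quadratic part $M_t$.

**Theorem 7.** *Under Assumptions 1 and 2, $\|F-f_1(d_0)\|_{L^q}\le C\varepsilon mr^2$.*

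### A.2 Proof of Theorem 6

For an index set $J$, let $W_J=\sum_{i\notin J}x_ix_i^\top$, $A_J=(I+W_J)^{-1}$, $\Delta_J=A_J-\bar A$ and $\Lambda_J=\|S^{1/2}A_JS^{1/2}\|$. By Lemma 9, every $L^k$ norm of $\Lambda_J$ is $O(\varrho)$ when $|J|\le2$.

The subscript "$-$" stands for $J=\{1\}$. Write $x=x_1$, $\alpha=x^\top A_-x$ and $\omega=(1+\alpha)^{-1}$. The Sherman–Morrison formula gives
$$A=A_--\omega A_-xx^\top A_-,\qquad Ax=\omega A_-x.\tag{6}$$
By Assumption 1 and the Cauchy–Schwarz inequality,
$$\|(x^\top u)(x^\top v)\|_{L^q}\le\frac Cn\|u\|_S\|v\|_S,\qquad \Big\|x^\top Bx-\frac{\operatorname{Tr}(SB)}n\Big\|_{L^q}\le\frac Kn\|S^{1/2}BS^{1/2}\|_F.\tag{7}$$
We apply (7) conditionally when $u,v,B$ are independent of $x$.

Put $H=I+S$. Since $1/\theta=1+n^{-1}\operatorname{Tr}(S\bar A)\le1+K$,
$$\|\bar Av\|_S^2=\theta^{-1}\|v\|_D^2\le C\|v\|_D^2,\qquad \|H\bar A\|\le C,\qquad \|S\bar A\|+\|HD\|\le C\varrho.\tag{8}$$

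#### Step 1: A Weighted Moment Bound

Let $w=\bar Av$. The identity $\Delta_-v=A_-(\theta S-W_-)w$ implies
$$\|\Delta_-v\|_H^2\le(1+\Lambda_-)\|A_-^{1/2}(\theta S-W_-)w\|^2\le2(1+\Lambda_-)\Big(\Lambda_-\|w\|_S^2+\sum_{j\ge2}(x_j^\top w)^2\Big).$$
In the $j$-th summand, bound $\Lambda_-$ by $\Lambda_{\{1,j\}}$, which is independent of $x_j$. Minkowski's inequality, (7) and (8) then yield
$$\big\|\,\|\Delta_-v\|_H+\|A_-v\|_S\big\|_{L^{2q}}\le C\|v\|_D.\tag{9}$$

#### Step 2: Concentration

From (6), (7) and (9),
$$\|u^\top(A-A_-)v\|_{L^q}\le Cn^{-1}\|u\|_D\|v\|_D.\tag{10}$$
Part 2 follows by Lemma 8(c).

For parts 5 and 6, assume $\|M\|\le1$ and let $Q_-=v^\top\Delta_-M\Delta_-v$. We have $\omega^2\|A_-x\|^2\le\omega^2\alpha\le\min\{1,\|x\|^2\}$. Therefore
$$|Q-Q_-|\le2\big|(x^\top A_-v)(x^\top A_-M\Delta_-v)\big|+(x^\top A_-v)^2\min\{1,\|x\|^2\}.\tag{11}$$
Now $\|A_-M\Delta_-v\|_S\le\Lambda_-^{1/2}\|\Delta_-v\|$, $\|\Delta_-\|\le1$ and $\|v\|_D\le\varrho^{1/2}\|v\|$. By (7), (9) and Hölder's inequality,
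$$\|Q-Q_-\|_{L^q}\le Cn^{-1}\varrho^{1/2}\|v\|\|v\|_D.$$
Lemma 8(c) gives part 5.

Next, $\|\Delta_-v\|\le\|Sw\|+\|W_-w\|$. Applying Lemma 8(a) to the centered vectors $x_jx_j^\top w-Sw/n$ gives
$$\big\|\|\Delta_-v\|\big\|_{L^q}\le2\|Sw\|+C\sqrt n\,\big\|\|x\|\,|x^\top w|\big\|_{L^q}\le C\kappa\|v\|.$$
Here we used $\|\|x\|^2\|_{L^q}\le C\operatorname{Tr}S/n$, which follows from (7). Since $\|A_-u\|_S\le\kappa^{1/2}\|u\|$ for every $u$, both terms of (11) have $L^{q/2}$ norm at most $Cn^{-1}\kappa^2\|v\|^2$. Lemma 8(c) gives part 6.

#### Step 3: The Mean of $A$

Diagonalizing $W$ shows that, for every $u$,
$$v^\top(I-A)v\ge2u^\top Wv-u^\top(W+W^2)u.$$
By (7), $\mathbb EW^2\preceq S^2+CS$. Take expectations with $u=((1+C)I+S)^{-1}v$. This gives $I-\mathbb EA\succeq S((1+C)I+S)^{-1}\succeq cP$, which is part 1.

We have $\|S^{1/2}A_-S^{1/2}\|_F^2\le\Lambda_-\operatorname{Tr}S$. Also, by the Sherman–Morrison formula, removing $x_j$ changes $\operatorname{Tr}(SA_J)$ by at most $\Lambda_{J\cup\{j\}}$. Hence (7) and Lemma 8(c) give $\|\alpha-\mathbb E\alpha\|_{L^2}\le C\delta$.

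Define $\theta'=(1+\mathbb E\alpha)^{-1}\in[(1+K)^{-1},1]$ and $A'=(I+\theta'S)^{-1}$. Then $\|\omega-\theta'\|_{L^2}\le C\delta$. From $A-A'=A'(\theta'S-W)A$ and (6),
$$u^\top(\mathbb EA-A')v=n\,\mathbb E\big[(\theta'-\omega)(u^\top A'x)(x^\top A_-v)\big]+\theta'\,\mathbb E\big[(SA'u)^\top(A-A_-)v\big].$$
Since $A'$ is a function of $S$ and $A'\preceq C\bar A$, we have $\|A'u\|_S\le C\|u\|_D$ and $\|SA'u\|_D\le C\varrho\|u\|_D$. By (7), (9) and (10),
$$|u^\top(\mathbb EA-A')v|\le C\delta\|u\|_D\|v\|_D.\tag{12}$$

Sum (12) over $u=v=S^{1/2}e_j$. Together with $|\operatorname{Tr}[S(A-A_-)]|\le\Lambda_-$, this yields $|\mathbb E\alpha-n^{-1}\operatorname{Tr}(SA')|\le C\delta$. The function
$$h(\tau)=\tau+n^{-1}\operatorname{Tr}[\tau S(I+\tau S)^{-1}]$$
therefore satisfies $h(\theta')=1+O(\delta)$. As $h(\theta)=1$ and $h'\ge1$, we get $|\theta-\theta'|\le C\delta$. Part 3 follows from (12) and $A'-\bar A=(\theta-\theta')A'S\bar A$.

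With part 2 and (10), we also obtain
$$\|\omega-\theta\|_{L^2}\le C\delta,\qquad \|u^\top\Delta_-v\|_{L^2}\le Cn^{-1/2}\|u\|_D\|v\|_D.\tag{13}$$

#### Step 4: The Mean of $Q$

We treat every symmetric $M$ with $\|H^{-1/2}MH^{-1/2}\|\le1$. This class contains $S$ and all symmetric matrices of norm at most one. In this step, $\approx$ means equality up to $O(\delta\|v\|_D^2)$. With $L=(\Lambda_-+\Lambda_-^2)^{1/2}$, we have
$$\|S^{1/2}A_-H^{1/2}\|\le L,\qquad \|H^{1/2}\bar AS^{1/2}\|\le C\varrho^{1/2},\qquad \|H^{1/2}\bar AS^{1/2}\|_F^2\le C\operatorname{Tr}S.\tag{14}$$

*Removing one sample.* We claim that
$$\mathbb E\,v^\top\Delta M\bar ASAv\approx\mathbb E\,v^\top\Delta_-M\bar ASA_-v,\qquad \mathbb E\|Av\|_S^2\approx N:=\mathbb E\|A_-v\|_S^2.\tag{15}$$
Put $e=(A_--A)v=\omega A_-x(x^\top A_-v)$. The differences in (15) consist of terms linear in $e$ and terms quadratic in $e$.

The linear terms are multiples of $u^\top e$, where $u$ is $M\bar ASA_-v$, $S\bar AM\Delta_-v$ or $SA_-v$. By (14), the corresponding values of $\|A_-u\|_S$ are at most
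$$CL\varrho^{1/2}\|A_-v\|_S,\qquad C\Lambda_-\|\Delta_-v\|_H,\qquad \Lambda_-\|A_-v\|_S.$$
For the quadratic terms, $\omega^2\alpha\le1$ gives
$$\|e\|_S^2\le\Lambda_-(x^\top A_-v)^2,\qquad |e^\top M\bar ASe|\le C\varrho^{1/2}\|e\|_H\|e\|_S\le C\varrho^{1/2}L(x^\top A_-v)^2.$$
By (7), (9) and Hölder's inequality, every term has expected absolute value at most $C\varrho n^{-1}\|v\|_D^2$. This proves (15).

*Expansion.* Let $g=x^\top A_-M\bar Ax$. Write the last factor $\Delta$ in $Q$ as $\bar A(\theta S-W)A$. Then (6) and (15) give
$$\mathbb EQ\approx n\,\mathbb E\big[(\theta-\omega)(v^\top\Delta_-M\bar Ax)(x^\top A_-v)\big]+n\,\mathbb E\big[\omega^2g\,(x^\top A_-v)^2\big].$$
The first term is $\approx0$, by (7), (9), (13) and $\|\bar AM\Delta_-v\|_S\le C\|\Delta_-v\|_H$.

For the second term, let $\bar g=n^{-1}\operatorname{Tr}(S\bar AM\bar A)=\operatorname{Tr}(DM)/(n\theta)$. By (7) and (14), $|\bar g|\le C$ and
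$$\|g-n^{-1}\operatorname{Tr}(SA_-M\bar A)\|_{L^2}\le C\delta.$$
Apply (13) to the pairs $S^{1/2}e_j$ and $M\bar AS^{1/2}e_j$, and sum over $j$. By (8) and (14),
$$n^{-1}\|\operatorname{Tr}(S\Delta_-M\bar A)\|_{L^2}\le Cn^{-3/2}\|D^{1/2}S^{1/2}\|_F\|D^{1/2}M\bar AS^{1/2}\|_F\le C\varrho n^{-1/2}.$$
Hence $\|\omega^2g-\theta^2\bar g\|_{L^2}\le C\delta$. The Cauchy–Schwarz inequality now gives
$$\mathbb EQ\approx\theta^2\bar gN=\theta n^{-1}\operatorname{Tr}(DM)\,N.\tag{16}$$

*Solving for $N$.* Expand $\|Av\|_S^2$ with $A=\bar A+\Delta$. The expected cross term $2(S\bar Av)^\top(\mathbb E\Delta)v$ is $\approx0$ by part 3. Using (15), and (16) with $M=S$,
$$N\approx\theta^{-1}\|v\|_D^2+n^{-1}\operatorname{Tr}(P^2)\,N.$$
Since $1-n^{-1}\operatorname{Tr}P^2=(n\mu)^{-1}\ge\theta$, we get $N\approx n\mu\theta^{-1}\|v\|_D^2$. Substituting in (16) proves part 4. ∎

### A.3 Proof of Theorem 7

Let $\mathbb E_t$ denote expectation conditional on $X_1,\dots,X_t$. We use two elementary facts. First, a nonnegative quadratic polynomial $f$ with quadratic part $M$ satisfies
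$$\|\nabla f(v)\|^2\le4\|M\|f(v),\tag{17}$$
as one sees by minimizing along the gradient direction. Second,
$$v^\top(A-A^2)v=\|v\|_D^2+((I-2\bar A)v)^\top\Delta v-v^\top\Delta^2v.\tag{18}$$

#### Step 1: Boundedness and Dissipation

Put $r_t=\sum_{j\ge t}\|d_j\|$, so that $\|v_t\|+r_t\le r$. Define $F_{T+1}(v)=\|v\|_M^2$ and
$$F_t(v)=F_{t+1}(A_tv+d_t)+w_tv^\top(A_t-A_t^2)v,$$
so that $F=F_1(d_0)$. Since $A_t-A_t^2\preceq I-A_t^2$, backward induction gives
$$0\le F_t(v)\le m(\|v\|+r_t)^2.\tag{19}$$
By (2), $M_t\preceq mI$ for all $t$. Moreover,
$$f_t(v)=f_{t+1}(d_t)+\nabla f_{t+1}(d_t)^\top\bar A_tv+\|v\|_{M_t}^2.$$
Induction and (17) show that $f_t$ also obeys (19). Thus $|F-f_1(d_0)|\le mr^2$, and we may assume that $\varepsilon$ is below a small constant.

Let $Y_t=\|v_t\|_{D_t}^2$. Theorem 6(1) gives
$$\mathbb E_{t-1}\|v_{t+1}\|^2\le\|v_t\|^2-cY_t+2r\|d_t\|.$$
Summing, $\mathbb E_{t-1}\sum_{j\ge t}Y_j\le Cr^2$ for every $t$. The variable $Y_t$ is determined by the first $t-1$ tasks. Conditioning successively from the largest index, we obtain for every integer $k\ge1$
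$$\mathbb E\Big(\sum_tY_t\Big)^k\le k!\sum_{t_1\le\dots\le t_k}\mathbb E[Y_{t_1}\cdots Y_{t_k}]\le k!\,(Cr^2)^k.\tag{20}$$

#### Step 2: Concentration of $F$

Let $f_t^*(v)=\mathbb EF_t(v)$. By (19), its quadratic part satisfies $0\preceq M_t^*\preceq mI$. By (18), the increment $\zeta_t=\mathbb E_tF-\mathbb E_{t-1}F$ is the conditionally centered version of
$$g_t^\top\Delta_tv_t+v_t^\top\Delta_t(M_{t+1}^*-w_tI)\Delta_tv_t,$$
where $g_t=\nabla f_{t+1}^*(\bar A_tv_t+d_t)+w_t(I-2\bar A_t)v_t$.

By (17) and (19), $\|g_t\|\le3mr$. Parts 2 and 5 of Theorem 6 therefore give
$$\mathbb E_{t-1}|\zeta_t|^q\le(C\varepsilon mr)^qY_t^{q/2}.$$
Lemma 8(b) and (20) yield
$$\|F-\mathbb EF\|_{L^q}\le C\varepsilon mr\Big\|\sum_tY_t\Big\|_{L^{q/2}}^{1/2}\le C\varepsilon mr^2.\tag{21}$$

#### Step 3: Identifying the Mean

Let $\Xi_t=\mathbb E\Delta_t$. By Theorem 6(3), $\|\Xi_tv\|\le C\varepsilon\|v\|_{D_t}$. We couple $v_t$ with a process whose transition matrices have mean exactly $\bar A_t$:
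$$u_1=d_0,\qquad u_{t+1}=(A_t-\Xi_t)u_t+d_t.$$
The difference $h_t=v_t-u_t$ satisfies $h_1=0$ and $h_{t+1}=A_th_t+\Xi_tu_t$. Since $\|(\mathbb EA_t)h\|_{D_t}\le C\|h\|_{D_t}$, parts 1 and 3 of Theorem 6 give
$$\begin{aligned}\mathbb E_{t-1}\|h_{t+1}\|^2&\le\|h_t\|^2-c\|h_t\|_{D_t}^2+C\varepsilon\|h_t\|_{D_t}\|u_t\|_{D_t}+C\varepsilon^2\|u_t\|_{D_t}^2\\&\le\|h_t\|^2-\tfrac c2\|h_t\|_{D_t}^2+C\varepsilon^2Y_t.\end{aligned}$$
The last line uses $u_t=v_t-h_t$ and the smallness of $\varepsilon$. Summing and using (20),
$$\mathbb E\|h_{T+1}\|^2+\sum_t\mathbb E\|h_t\|_{D_t}^2\le C\varepsilon^2r^2,\qquad \sum_t\mathbb E\|u_t\|_{D_t}^2\le Cr^2.\tag{22}$$

By (18) and parts 3 and 4 of Theorem 6,
$$\mathbb E_{t-1}\,v_t^\top(A_t-A_t^2)v_t=(\chi_t+O(\varepsilon))Y_t.$$
Put $F'=\|u_{T+1}\|_M^2+\sum_tw_t\chi_t\|u_t\|_{D_t}^2$. Then (20), (22) and the Cauchy–Schwarz inequality give $|\mathbb EF-\mathbb EF'|\le C\varepsilon mr^2$.

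Finally, $u_{t+1}=\bar A_tu_t+d_t+(\Delta_t-\Xi_t)u_t$, and the last term is conditionally centered. Hence
$$\begin{aligned}\mathbb E_{t-1}f_{t+1}(u_{t+1})&=f_{t+1}(\bar A_tu_t+d_t)+\mathbb E_{t-1}\|\Delta_tu_t\|_{M_{t+1}}^2-\|\Xi_tu_t\|_{M_{t+1}}^2\\&=f_t(u_t)-w_t\chi_t\|u_t\|_{D_t}^2+O\big(\varepsilon m\|u_t\|_{D_t}^2\big),\end{aligned}$$
by Theorem 6(4) and (5). Telescoping and (22) give $|\mathbb EF'-f_1(d_0)|\le C\varepsilon mr^2$. Together with (21), this proves the theorem. ∎

## Appendix B. Main Proofs

### B.1 Proof of Lemma 1

The normal equations read
$$\hat\beta_t-\beta_t=A_t(\hat\beta_{t-1}-\beta_t)+(n_t\lambda_t)^{-1}A_tX_t^\top\xi_t.$$
Given $X$, the last term is centered, independent of $\hat\beta_{t-1}$, and has covariance $s_t(A_t-A_t^2)$. Thus $v_{t+1}=\mathbb E[\hat\beta_t\mid X]-\beta_{t+1}$ and $\Omega_t=\operatorname{Cov}(\hat\beta_t\mid X)$. ∎

### B.2 Proof of Theorem 2 and Corollary 3

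#### Bias Term

Apply Theorem 7 with $M=\Sigma_0$, $m=\|\Sigma_0\|$ and $w_t=0$, so that $F=B_T$. Compute $\Gamma_t$ from (3) with $s_t=0$. By (5) and the self-adjointness of $\Phi_t$, the quantity
$$f_{t+1}(\bar v_{t+1})+\operatorname{Tr}(M_{t+1}\Gamma_t)$$
does not depend on $t$. Comparing $t=0$ with $t=T$ gives $f_1(d_0)=\tilde B_T$.

#### Variance Term

Write $\Sigma_0=\sum_ju_ju_j^\top$. By (1), $V_T=\sum_ju_j^\top\Omega_Tu_j$, and
$$u^\top\Omega_Tu=\sum_{t=1}^Ts_t\|A_{t+1}\cdots A_Tu\|_{A_t-A_t^2}^2.$$
This is the functional $F$ for the tasks in reverse order, with initial vector $u$, no drift, $M=0$, weights $s_t$ and $m=s$. In that order, the matrix recursion in (5) is (3) with all coefficients set to zero. Theorem 7 thus gives
$$\|u^\top(\Omega_T-\Gamma_T)u\|_{L^q}\le C\varepsilon s\|u\|^2.$$
Summing over $u=u_j$ completes the proof of Theorem 2.

In Corollary 3, Assumption 2 holds with $K^3$ in place of $K$. Also $\varepsilon\le Cp^{-1/2}$ and $s\operatorname{Tr}\Sigma_0\le C$. Each risk entering the three metrics has total drift at most $2r$, so Minkowski's inequality gives their bounds. For $q>2$, the series $\sum_pp^{-q/2}$ converges, and Markov's inequality and the Borel–Cantelli lemma apply. ∎

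### B.3 Proof of Theorem 4

Constants may now depend on $\ell$ and $a$. Let $k=q/2$ and $\eta_t=1/\lambda_t\le K$. Assumption 2 holds with $K^3$ in place of $K$. In Theorem 6 for task $t$,
$$\kappa\le C\eta_t,\qquad \delta\le C\eta_tp^{-1/2},\qquad c\eta_tI\preceq D_t\preceq C\eta_tI.$$
Define $f_t$ and $M_t$ by (5) with $M=\Sigma_0$ and $w_t=0$, and put $\pi_t=\|M_{t+1}\|$.

#### Step 1: Moments of the Iterates

The conditional mean $b_t=\mathbb E[\hat\beta_t\mid X]$ satisfies $b_t=A_tb_{t-1}+(I-A_t)\beta_t$. Convexity in an eigenbasis of $A_t$ gives
$$\|b_t\|^2\le b_{t-1}^\top A_tb_{t-1}+\beta_t^\top(I-A_t)\beta_t.$$
For deterministic $b$, Theorem 6(1) and $A_t\preceq I$ imply $\mathbb E(b^\top A_tb)^k\le(1-c\eta_t)\|b\|^{2k}$. Using $I-A_t\preceq W_t$ and (7) for the second term,
$$\big\|\|b_t\|^2\big\|_{L^k}\le(1-c\eta_t)\big\|\|b_{t-1}\|^2\big\|_{L^k}+C\eta_t.$$
These norms are therefore bounded uniformly in $t$. Induction in (1) also gives $\Omega_t\preceq sI$, where $s\le C/p$. Hence $U_t=\|v_t\|^2+\operatorname{Tr}\Omega_{t-1}$ satisfies $\|U_t\|_{L^k}\le C$.

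#### Step 2: A Deterministic Estimate

We show that
$$\sum_t\eta_t^2\pi_t+\Big(\sum_t\eta_t^2\pi_t^{1/2}\Big)^2\le C\tilde R_T.\tag{23}$$
Let $\phi_t=\|\Phi_t(I)\|$, so that $\pi_t\le K\prod_{j>t}\phi_j$. By (2) and $\theta_t\ge1-C\eta_t$,
$$\phi_t\le\|\bar A_t\|\le1-c\eta_t,\qquad \phi_t\le\|\bar A_t\|^2+C\eta_t^2\le1-2\ell\eta_t+C\eta_t^2.\tag{24}$$
Choose $\vartheta\in(0,1)$ and $b$ with $a<b<2\ell\vartheta$. Define $H_0=0$ and $H_t=\phi_t^\vartheta H_{t-1}+\eta_t^2$.

The first bound in (24) and $\eta_t^2\le K\eta_t$ give $H_t\le C$ by induction. The same holds with exponent $1-\vartheta$ in place of $\vartheta$. By the Cauchy–Schwarz inequality, the left side of (23) is then at most $CH_T$.

We claim that $H_t\le C\eta_t$. This is clear if $t=1$, or if $\lambda_t$ is below a large constant. Otherwise, (24) gives $\phi_t^\vartheta\le1-b\eta_t$, and (4) gives $\lambda_t/\lambda_{t-1}\le(1-a\eta_t)^{-1}$. Therefore
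$$\lambda_tH_t\le\big(1-(b-a)\eta_t\big)\lambda_{t-1}H_{t-1}+\eta_t\le\max\{\lambda_{t-1}H_{t-1},(b-a)^{-1}\},$$
and the claim follows by induction.

Let $t_0\ge1$ be the smallest index with $\sum_{j>t_0}\eta_j\le1$. Since $M_t\succeq\bar A_tM_{t+1}\bar A_t$,
$$\tilde R_T\ge\tilde V_T=\sum_ts_t\chi_t\operatorname{Tr}(M_{t+1}D_t)\ge c\sum_t\eta_t^2\prod_{j>t}(1+K\eta_j)^{-2}\ge c\sum_{t\ge t_0}\eta_t^2.$$
Also $H_T\le H_{t_0-1}+\sum_{t\ge t_0}\eta_t^2$. This proves (23) if $t_0=1$.

If $t_0>1$, then $1<\sum_{t\ge t_0}\eta_t\le1+K$. By (4), $\lambda_t/\lambda_{t-1}\le1+(a+K)\eta_{t-1}$, so $\eta_t\ge c\eta_{t_0-1}$ for all $t\ge t_0$. Hence
$$\sum_{t\ge t_0}\eta_t^2\ge c\eta_{t_0-1}\ge cH_{t_0-1},$$
and (23) follows in this case too.

#### Step 3: A Self-Bounding Inequality

Define
$$G_t=f_{t+1}(v_{t+1})+\operatorname{Tr}(M_{t+1}\Omega_t)+\sum_{j>t}s_j\chi_j\operatorname{Tr}(M_{j+1}D_j).$$
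Then $G_0=\tilde R_T$ and $G_T=R_T$. Let $E=\max_{t\le T}\|G_t-G_0\|_{L^k}$, which is finite because each $G_t$ is bounded.

Fix $t$ and write $\Omega_{t-1}=\sum_{j=1}^pu_ju_j^\top$ with $u_j=\Omega_{t-1}^{1/2}e_j$. Put $u_0=v_t$, $g_0=\nabla f_{t+1}(\bar A_tv_t+d_t)$, and $g_j=2M_{t+1}\bar A_tu_j$ for $j\ge1$. Then
$$\begin{aligned}G_t-G_{t-1}={}&\sum_{j\ge0}g_j^\top(A_t-\mathbb EA_t)u_j+\sum_{j\ge0}g_j^\top(\mathbb E\Delta_t)u_j\\&+\sum_{j\ge0}\big[\|\Delta_tu_j\|_{M_{t+1}}^2-\mu_t\operatorname{Tr}(D_tM_{t+1})\|u_j\|_{D_t}^2\big]\\&+s_t\operatorname{Tr}\big[M_{t+1}(A_t-A_t^2-\chi_tD_t)\big].\end{aligned}$$
We have $\sum_j\|u_j\|^2=U_t$ and, by (17), $\sum_j\|g_j\|^2\le4\pi_tG_{t-1}$. Step 1 therefore gives
$$\Big\|\sum_j\|g_j\|\|u_j\|\Big\|_{L^k}\le C\pi_t^{1/2}(\tilde R_T+E)^{1/2}.$$

Apply Theorem 6 conditionally on the first $t-1$ tasks. The four terms are bounded in $L^k$ as follows.

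- The first is a martingale difference. By part 2, its norm is at most $Cp^{-1/2}\eta_t\pi_t^{1/2}(\tilde R_T+E)^{1/2}$.
- By part 3, the second has norm at most $Cp^{-1/2}\eta_t^2\pi_t^{1/2}(\tilde R_T+E)^{1/2}$.
- By parts 4 and 6, the third has norm at most $Cp^{-1/2}\eta_t^2\pi_t$.
- For a unit vector $u$, (18) and Theorem 6 give $\|u^\top(A_t-A_t^2-\chi_tD_t)u\|_{L^k}\le Cp^{-1/2}\eta_t$. Since $ps_t\le C\eta_t$, diagonalizing $M_{t+1}$ bounds the norm of the fourth by $Cp^{-1/2}\eta_t^2\pi_t$.

Sum the first terms by Lemma 8(a) and the others by Minkowski's inequality. By (23),
$$E\le Cp^{-1/2}\big[\tilde R_T^{1/2}(\tilde R_T+E)^{1/2}+\tilde R_T\big].$$
Solving this inequality gives $E\le Cp^{-1/2}\tilde R_T$. ∎

### B.4 Proof of Proposition 5

**(a)** By rotational invariance, $R_T$ is a product of $T$ independent copies of $N=e_1^\top A_1^2e_1$. Since $I-A\preceq I-A^2\preceq2W$, Theorem 6(1) gives $c/\lambda\le1-\mathbb EN\le2/\lambda$.

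Condition on the eigenvalues $\nu_i$ of $I-A_1^2$, and let $\bar\nu$ be their mean. Then $1-N$ has the law of $\sum_i\nu_io_i^2$, with $o$ uniform on the unit sphere. At most $n$ of the $\nu_i$ are nonzero, so the conditional variance is
$$\frac2{p+2}\Big(\frac1p\sum_i\nu_i^2-\bar\nu^2\Big)\ge\frac2{p+2}\Big(\frac pn-1\Big)\bar\nu^2\ge\frac{\bar\nu^2}{2n}.$$
As $\mathbb E\bar\nu=1-\mathbb EN$, we get $\operatorname{Var}N\ge c/(n\lambda^2)$. Hence
$$\operatorname{Var}R_T\ge T(\mathbb EN)^{2T-2}\operatorname{Var}N\ge\frac c{n\lambda}=c\varepsilon^2.$$

**(b)** Constants here depend on $a$. Since $\theta_t=1-O(1/t)$, the first diagonal entry of $\prod_{t<j\le T}\bar A_j^2$ has exact order $(t/T)^{2/a}$. The other diagonal entries have order $(t/T)^{96}$.

For $\beta=e_2$, keeping only the contribution of $\Gamma_1$ in (3) gives
$$\tilde B_T\ge cp^{-1}T^{-2/a}\ge c/T.$$
For $\beta=0$, (2) gives $\Gamma_t\preceq s_1I$. Substituting this in the trace term of (3) yields $\Gamma_t\preceq\bar A_t\Gamma_{t-1}\bar A_t+Cp^{-1}t^{-2}I$. Since $a>2$,
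$$\tilde V_T\le\frac Cp\sum_{t\le T}t^{-2}\big[(t/T)^{2/a}+p(t/T)^{96}\big]\le C\big(p^{-1}T^{-2/a}+T^{-1}\big)\le C\tilde B_T,$$
where $\tilde B_T$ refers to $\beta=e_2$.

Suppose that $R_T/\tilde R_T\to1$ in probability for both choices of $\beta$, and let $\Pi=A_T\cdots A_1$. Subtracting the two risks gives $\|\Pi e_2\|^2/\tilde B_T\to1$. By invariance under rotations fixing $e_1$, the same holds for $e_3$ and $(e_2+e_3)/\sqrt2$. The area $\mathcal A$ of the parallelogram spanned by $\Pi e_2$ and $\Pi e_3$ therefore satisfies $\mathcal A/\tilde B_T\to1$ in probability.

On the other hand, $\|A_t\|\le1$, so $A_t$ multiplies areas by at most its second largest eigenvalue $\tau_t$. The smallest eigenvalue of $Z_t^\top Z_t/(2p)$ converges to $(1-2^{-1/2})^2>1/12$ (Bai and Yin, 1993). For large $p$, the min–max principle on $e_1^\perp$ thus gives $\tau_t\le(1+4/t)^{-1}$ with probability at least $1/2$, for every $t$. Consequently $\mathbb E\tau_t\le(t+2)/(t+4)$, and
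$$\mathbb E\mathcal A\le\prod_{t\le T}\mathbb E\tau_t\le CT^{-2}=o(\tilde B_T).$$
This is a contradiction. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 8.** *Let $k\ge2$, and let $(\zeta_i)$ be a martingale difference sequence.*

*(a) If the $\zeta_i$ take values in a Euclidean space, then $\big\|\|\sum_i\zeta_i\|\big\|_{L^k}\le C_k\big(\sum_i\big\|\|\zeta_i\|\big\|_{L^k}^2\big)^{1/2}$, with $C_k$ independent of the dimension.*

*(b) If they are real, then $\mathbb E|\sum_i\zeta_i|^k\le C_k\big[\mathbb E(\sum_i\mathbb E_{i-1}\zeta_i^2)^{k/2}+\sum_i\mathbb E|\zeta_i|^k\big]$.*

*(c) If $Y$ and $Y_{-i}$ are functions of independent variables $x_1,\dots,x_n$, and $Y_{-i}$ does not depend on $x_i$, then $\|Y-\mathbb EY\|_{L^k}\le C_k(\sum_i\|Y-Y_{-i}\|_{L^k}^2)^{1/2}$.*

Parts (a) and (b) are standard forms of Burkholder's inequalities (Burkholder, 1973; Pinelis, 1994). Part (c) follows from (a) with $\zeta_i=(\mathbb E_i-\mathbb E_{i-1})(Y-Y_{-i})$.

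**Lemma 9.** *In the setting of Theorem 6, $\|\Lambda_J\|_{L^k}\le C(K,k)\varrho$ for every $k\ge1$ and $|J|\le2$.*

**Proof.** We always have $\Lambda_J\le\|S\|\le Kn$. We may therefore assume $\|S\|>1$ and $n\ge4$, so that $\varrho=1$ and $n'=n-|J|\ge n/2$.

Let $\psi(y)=\min\{|y|,1\}$ and $\mathcal U=\{u:\|u\|_S=1,\ \|u\|^2\le\tau\}$. For $u\in\mathcal U$, the variable $\sqrt n\,x^\top u$ has second moment one and fourth moment at most $(1+K)^2$. The Paley–Zygmund inequality gives $\mathbb E\psi(\sqrt n\,x^\top u)\ge4c_0$ for some $c_0=c_0(K)>0$.

If $\mathcal U$ is nonempty, symmetrization and the contraction inequality give
$$\mathbb E\sup_{u\in\mathcal U}\Big[\mathbb E\psi(\sqrt n\,x^\top u)-\frac1{n'}\sum_{i\notin J}\psi(\sqrt n\,x_i^\top u)\Big]\le2\sqrt{\frac{\tau\operatorname{Tr}S}{n'}}\le2\sqrt{2K\tau}.$$
Choose $\tau=c_0^2/(8K)$. By the bounded differences inequality, the supremum is at most $2c_0$ with probability at least $1-e^{-c_0^2n}$. On this event, the Cauchy–Schwarz inequality gives $u^\top W_Ju\ge2c_0^2$ for all $u\in\mathcal U$.

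Every other $u$ with $\|u\|_S=1$ has $\|u\|^2>\tau$. Hence $I+W_J\succeq\tau S$ on this event, which means $\Lambda_J\le1/\tau$. Therefore
$$\mathbb E\Lambda_J^k\le\tau^{-k}+(Kn)^ke^{-c_0^2n}\le C(K,k).\qquad∎$$
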